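# Rank Bounds at the Optimal Degree for Threshold Proofs of Random k-CNFs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove rank lower bounds for the semantic proof system Th(d), whose lines are polynomial inequalities of degree at most $d$, each inferred from at most two earlier lines. First, for every fixed $k\ge3$ and every constant clause density, a random $k$-CNF on $n$ variables requires, with high probability, rank $\Omega(n/\log n)$ and tree-like length $2^{\Omega(n/\log n)}$ in Th(k−1). The coefficients are unrestricted. Second, the degree is optimal, since Th(k) refutes these formulas in rank $O(\log n)$ whenever they are unsatisfiable. Third, at large constant density the standard MAX-$k$-SAT relaxation keeps an integrality gap arbitrarily close to $2^k/(2^k-1)$ after all linear inequalities of Th(k−1)-rank $o(n/\log n)$ are added. The proof extends a sum-of-squares pseudo-expectation to polynomial phases by analytic continuation in a noise parameter.

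## 1 Introduction

A cutting planes procedure shows that a system of inequalities has no 0/1 solution by deriving new inequalities until a contradiction appears. The *rank* of such a proof is the length of its longest chain of inferences. Buresh-Oppenheim, Galesi, Hoory, Magen and Pitassi [7] proved that, for $k\ge5$ and every large enough constant density, random $k$-CNFs require linear rank in the Gomory-Chvátal system GC and in the Lovász-Schrijver systems LS₀, LS and LS₊.

All four systems manipulate inequalities of degree at most two. It is natural to ask whether the formulas are hard only for these particular rules, or for all sound reasoning with low-degree inequalities. The system Th(d) of Beame, Pitassi and Segerlind [6] makes the question precise by allowing every sound inference from two premises. In this paper we determine the degree at which a random $k$-CNF becomes easy for this system.

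### 1.1 Our Results and Context

**Result 1:** Fix $k\ge3$ and $\Delta>0$. With high probability, a random $k$-CNF with $n$ variables and $\Delta n$ clauses has the following properties.

1. Every Th(k−1) refutation has rank $\Omega(n/\log n)$.
2. Every tree-like Th(k−1) refutation has $2^{\Omega(n/\log n)}$ lines.

The formula is unsatisfiable with high probability when $\Delta>2^k\ln2$. Every unsatisfiable CNF has rank at most $n$, so the first bound is optimal up to a factor $O(\log n)$. The degree cannot be raised, since Th(k) needs only rank $O(\log n)$. The case $k=3$ says that random 3-CNFs are hard for arbitrary quadratic reasoning.

The bounds of [7] were extended to $k\ge3$ for LS₊ by Alekhnovich, Arora and Tourlakis [1], and to sum-of-squares degree in [14, 25, 19]. Closest to our result, Fleming et al. [11] proved a linear bound in Th(1) for sufficiently large constant $k$. For these weaker systems the known bounds are better than ours by logarithmic factors. What is new is the class of proofs ruled out.

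Previous bounds for Th(d) with $d\ge2$ concern other formulas. Multiparty communication gives bounds for specially constructed formulas and for pigeonhole principles [6, 13, 17]. In particular, Göös and Pitassi [13] obtain rank $s^{1/2-o(1)}$ for formulas of size $s$. De Rezende, Engström, Ghannane and Risse [22] prove superpolynomial tree-like bounds for clique formulas, by a counting argument that needs dense formulas. The communication-based results for random CNFs in [12, 15, 24] require logarithmic width and apply to linear inequalities.

Two standard approaches cannot give Result 1 (see Section 7). The proof in [7] strengthens each clause to a mod-2 equation, but such equations have polylogarithmic rank in Th(2). Also, at large constant density, finding a falsified clause is easy in the number-on-forehead model.

**Result 2:** Fix $k\ge3$ and $\delta>0$, and let $\Delta$ be a large enough constant. For some $c>0$, with high probability, the standard relaxation of a random MAX-$k$-SAT instance with $\Delta n$ clauses has integrality gap at least $2^k/(2^k-1)-\delta$ after all linear inequalities of Th(k−1)-rank at most $cn/\log n$ are added.

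Our method is as follows. A shallow proof yields an identity with small total coefficient weight, built from the clauses and from functions $e^{\mathrm iP}$ with $\deg P<k$. To rule out such an identity, we construct a pseudo-solution in which a few variables are left unassigned, and observe it through noise with correlation $\tau$. For small $\tau$, the pseudo-expectation of every $e^{\mathrm iP}$ is subexponential. We continue it analytically to $\tau=1$, by an induction in which Cauchy-Schwarz lowers the degree. The unassigned variables are what lets the continuation reach the endpoint.

Several ingredients are borrowed.

- Bounding a linear functional on the leaves of a proof is the pseudo-measure approach of [23, 22].
- The positivity argument for parity constraints is due to Grigoriev [14] and Schoenebeck [25]. The closure argument follows [2].
- Repeated Cauchy-Schwarz goes back to [3], and related dimension-free estimates appear in [28, 8].
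- We use Shearer's distribution [27, 26] and an approximate form of the classical cross theorem [18].
- Continuation along a segment is in the spirit of Barvinok's interpolation method [4].

Section 2 gives definitions, and Section 3 a general scheme for rank bounds. Section 4 constructs the pseudo-solution, and Section 5 proves Result 1. Section 6 treats integrality gaps, and Section 7 gives the upper bounds.

## 2 Definitions and Background

A clause is represented in the usual way by a linear inequality over 0/1 variables.

**Definition 2.1.** A Th(d) *derivation* is a sequence of inequalities $P\ge0$, where each $P$ is an integer polynomial of degree at most $d$. Each line is an axiom, or is implied over $\{0,1\}^n$ by at most two earlier lines. A *refutation* ends with $0\ge1$. The *rank* is the length of a longest path in the graph of inferences. The derivation is *tree-like* if each line is used at most once.

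By Carathéodory's theorem, a rank-$h$ refutation in GC, LS₀, LS or LS₊ gives a Th(2) refutation of rank $O(h\log n)$.

A random $k$-CNF consists of independent, uniformly chosen clauses on $k$ distinct variables. In Sections 3–5 the variables take values in $\{-1,1\}$, and a literal $\ell=\pm x_i$ is true when it equals 1. This change preserves degrees. The indicator that a clause $C$ is false is
$$f_C=\prod_{\ell\in C}\frac{1-\ell}{2}.$$
We write $V(T)$ for the set of variables in a set $T$ of clauses, and put $d=k-1$. Asymptotic estimates are uniform over the family under discussion.

**Fact 2.2 (Two-constants theorem; see [21]).** Let $\Omega\subset\mathbb C$ be an open rectangle or disc, and let $I\subset\Omega$ be a closed segment of positive length. There is a continuous $\delta:\Omega\to(0,1]$, equal to 1 on $I$, with the following property. If $\Psi$ is holomorphic, $|\Psi|\le M$ on $\Omega$, and $|\Psi|\le m\le M$ on $I$, then $|\Psi(\tau)|\le m^{\delta(\tau)}M^{1-\delta(\tau)}$.

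## 3 Proving Rank Lower Bounds

### 3.1 Phase certificates

**Definition 3.1.** A *phase* is a function $e^{\mathrm iP}$, where $P$ is a real polynomial of degree at most $d$. A *phase certificate* for a CNF $F$ is an identity
$$1=\sum_j c_j\,f_{C_j}\,\varphi_j\qquad\text{on }\{-1,1\}^n,$$
where the $C_j$ are clauses of $F$, the $\varphi_j$ are phases, and $c_j\in\mathbb C$. Its *weight* is $\sum_j|c_j|$.

**Lemma 3.2.** *Suppose that $F$ has a Th(d) refutation of rank at most $h$, or a tree-like one with at most $2^h$ lines. Then $F$ has a phase certificate of weight $n^{O(h)}$. If the coefficients have at most $B$ bits, it has one of weight $(B+\log n)^{O(h)}$.*

*Proof.* There is a decision tree of depth $O(h)$ that queries lines of the proof and finds a falsified clause. In the first case, walk from the last line to a false premise. In the second case, repeatedly query a line that splits the remaining tree into balanced parts [16].

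Suppose $|P|\le W$ on the cube, with $W\ge2$. The indicator of an interval in $\mathbb Z_{2W+1}$ has Fourier $\ell_1$-norm $O(\log W)$. So the indicators of $P\ge0$ and $P<0$ are linear combinations of phases, of weight $O(\log W)$. Products of phases are phases. Expanding
$$1=\sum_{\text{leaves}}\mathbf 1_{\text{leaf}}\,f_{C(\text{leaf})}$$
gives a certificate of weight $(\log W)^{O(h)}$.

With $B$-bit coefficients, $\log W=O(B+\log n)$. In general, every threshold function of $N$ Boolean inputs has integer weights of magnitude $2^{O(N\log N)}$ [20]. Taking the monomials as inputs lets us assume $\log W=n^{O(1)}$. ∎

### 3.2 Continuation lemmas

Let $\Omega_\eta=\{\tau:-\eta<\operatorname{Re}\tau<1+\eta,\ |\operatorname{Im}\tau|<\eta\}$.

**Definition 3.3.** A family of functions $\Psi$, holomorphic near 0, is *continuable* if there is a constant $\eta>0$ such that each $\Psi$ has a holomorphic companion $\tilde\Psi$ on $\Omega_\eta$ with
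$$|\tilde\Psi|\le e^{o(n)}\ \text{ on }\Omega_\eta,\qquad|\Psi-\tilde\Psi|\le e^{-\Omega(n)}\ \text{ for }|\tau|<\eta.$$
For functions with values in a Hilbert space, we use the norm.

The function $\Psi$ itself may be exponentially large near $\tau=1$. Only its companion has to be small there.

**Lemma 3.4 (Cross Lemma).** *Fix $h,\rho>0$. Let $\Phi(\xi,\tau)$ be a family of polynomials in $\xi\in\mathbb C^3$ and $\tau$, bounded by $e^{O(n)}$ for $|\xi_j|\le h$ and $|\tau|\le1$. Suppose that:*

*(a) the functions $\Phi(\xi,\cdot)$ with $\xi\in[0,h]^3$ form a continuable family;*

*(b) $|\Phi|\le e^{o(n)}$ whenever $\tau\in[0,\rho]$, two coordinates of $\xi$ lie in $[0,h]$, and the remaining one has modulus at most $2h$.*

*Then, for some constant $\eta>0$, there are holomorphic functions $\tilde\Phi$ on $\{\max_j|\xi_j|<\eta\}\times\Omega_\eta$ that are bounded by $e^{o(n)}$ and are within $e^{-\Omega(n)}$ of $\Phi$ when $|\tau|<\eta$.*

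*Proof.* Expand $\Phi=\sum_{a\in\mathbb N^3}c_a(\tau)T_a(\xi)$ in products of Chebyshev polynomials for $[0,h]$, and put $\|a\|=\max_ja_j$. Each $c_a$ is a finite linear combination, of weight at most 8, of functions from (a). Hence the $c_a$ are continuable, say with error $e^{-\beta n}$. Decrease $\rho$ so that this error bound holds on $[0,\rho]$.

The disc of radius $2h$ contains the Bernstein ellipse of $[0,h]$ with parameter 2. So (b) gives $|c_a|\le e^{o(n)}2^{-\|a\|}$ on $[0,\rho]$. For $\|a\|\le\beta n$, the companion $\tilde c_a$ obeys the same estimate. By Fact 2.2,
$$|\tilde c_a|\le e^{o(n)}2^{-\delta\|a\|}$$
on a smaller rectangle around $[0,1]$, for a constant $\delta\in(0,1]$.

For $\xi$ in a small polydisc around 0 we have $|T_a(\xi)|\le2^{\delta\|a\|/2}$. There, $\tilde\Phi=\sum_{\|a\|\le\beta n}\tilde c_aT_a$ is bounded by $e^{o(n)}$, and is within $e^{-\Omega(n)}$ of $\Phi$ for $\tau\in[0,\rho]$. Finally, apply Fact 2.2 to $\Phi-\tilde\Phi$, which is bounded by $e^{O(n)}$ near that segment. This extends the last estimate to a fixed disc around $\tau=0$. ∎

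**Lemma 3.5 (Gram Lemma).** *Fix $\eta>0$. Let $V$ be a family of Hilbert-space-valued functions, holomorphic for $|\tau|\le\eta$. Suppose that each $V$ has a function $H$, holomorphic and bounded by $M=e^{o(n)}$ on the bidiscs $\{|\tau-s|\le\eta,\ |\tau'-s|\le\eta\}$ for $s\in[0,1]$, such that*
$$|\langle V(\tau),V(\bar\tau')\rangle-H(\tau,\tau')|\le e^{-\Omega(n)}\qquad(|\tau|,|\tau'|\le\eta).$$
*Then the family is continuable.*

*Proof.* Assume $M\ge1$. Suppose that $\langle U(\tau),U(\bar\tau')\rangle$ is within $\delta<1$ of $H$ on the bidisc of radius $\eta/4$ around $(s,s)$. Let $u_a$ and $h_{ab}$ be the Taylor coefficients of $U$ and $H$ in the variables $(\tau-s)/\eta$ and $(\tau'-s)/\eta$. Cauchy's estimates give
$$|h_{ab}|\le M,\qquad|\langle u_a,u_b\rangle-h_{ab}|\le\delta\,4^{a+b}.$$
In particular, $\|u_a\|\le\sqrt M+\sqrt\delta\,4^a$.

Let $U'$ be the Taylor polynomial of $U$ of degree $J=\lfloor\log_{64}(1/\delta)\rfloor$. On the larger bidisc of radius $\eta/2$, the function $\langle U'(\tau),U'(\bar\tau')\rangle$ differs from $H$ by
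$$O(\delta4^J+M2^{-J})=O(M\delta^{1/6}).$$
Also, $\|U-U'\|=O(M\delta^{1/6})$ on the disc of radius $\eta/8$.

Start with $V$, and apply this step at equally spaced points $0=s_0<\dots<s_N=1$ with spacing between $\eta/8$ and $\eta/4$. (We may assume $\eta\le1$.) Since $N$ is constant, all errors remain $e^{-\Omega(n)}$. We obtain polynomials $U_j$ of norm $e^{o(n)}$ within distance $\eta/2$ of $s_j$. Within distance $\eta/8$ of $s_j$, each $U_j$ is exponentially close to its predecessor.

Cut the rectangle $[-\eta/4,1+\eta/4]\times[-\eta/8,\eta/8]$ along the lines $\operatorname{Re}\tau=s_j$ for $j\ge1$, and assign $U_0,\dots,U_N$ to the pieces from left to right. Let $\tilde V$ be the Cauchy integral of the resulting values on the outer boundary. It is holomorphic, with norm $e^{o(n)}$ on $\Omega_{\eta/16}$. For $|\tau|<\eta/16$, Cauchy's formula on the pieces expresses $\tilde V-U_0$ as a sum of Cauchy integrals of $U_j-U_{j-1}$ along the cuts. These are exponentially small, and so is $U_0-V$. ∎

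## 4 Expanding Constraints

### 4.1 Good formulas

Fix constants $t,\alpha>0$, with $t$ an integer, and put $r=\lfloor\alpha n\rfloor$ and $L=\lceil\log\log n\rceil$.

**Definition 4.1.** A $k$-CNF with at most $\Delta n$ clauses, each on $k$ distinct variables, is *good* if:

- every variable occurs in at most $t$ clauses;
- every set $T$ of at most $r$ clauses has $|V(T)|\ge(k-1.1)|T|$;
- the clause-variable graph has no cycle through fewer than $L$ clauses.

In a good formula, if $|T|\le r$, the number of variables occurring exactly once in $T$ is at least
$$2|V(T)|-k|T|\ge0.8|T|.\tag{4.1}$$

**Lemma 4.2.** *For suitable $t$ and $\alpha$, a random $k$-CNF with $\Delta n$ clauses can, with high probability, be turned into a good formula by substituting constants and literals for variables and deleting the satisfied clauses.*

*Proof.* For some $\alpha_0>0$, with high probability every set $T$ of at most $\alpha_0n$ clauses has $|V(T)|\ge(k-1.05)|T|$ (see [9] and [7, Corollary 4.10]). The expected number of cycles through $j$ clauses is at most $(k^2\Delta)^j$.

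Let $W_0$ consist of the variables of degree more than $t/2$, together with all variables of clauses lying on cycles through fewer than $2L$ clauses. For large $t$, with high probability $|W_0|\le\alpha_0n/40$.

Start with $W=W_0$ and $T_0=\emptyset$. As long as some set $T$ of at most $\alpha_0n/2$ clauses outside $T_0$ has $|V(T)\setminus W|<(k-1.1)|T|$, add $T$ to $T_0$ and $V(T)$ to $W$. After each step, inductively, $|T_0|\le\alpha_0n$, so
$$(k-1.05)|T_0|\le|W|\le|W_0|+(k-1.1)|T_0|.$$
Hence in fact $|T_0|\le20|W_0|\le\alpha_0n/2$. At the end, Hall's theorem lets us assign $W$ so as to satisfy $T_0$.

Call a clause outside $T_0$ *hanging* if it meets $W$. By the stopping rule, a hanging clause has exactly $k-1$ variables outside $W$, and distinct hanging clauses are disjoint outside $W$. Satisfy each hanging clause by choosing two of its literals outside $W$ and identifying one with the negation of the other.

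The clauses disjoint from $W$ remain, and the degrees are at most $t$. A repeated variable in a clause, or a cycle through fewer than $L$ clauses, would give a cycle through fewer than $2L$ original clauses, by inserting hanging clauses. The choice of $W_0$ excludes this.

Put $\alpha=\alpha_0/(2k)$. Let $T$ be a set of at most $\alpha n$ remaining clauses whose original variables include $h$ identified pairs. Apply the stopping rule to $T$ together with the corresponding $h\le k|T|/2$ hanging clauses:
$$|V(T)|+(k-3)h\ge(k-1.1)(|T|+h).$$
So $T$ has $|V(T)|-h\ge(k-1.1)|T|$ variables after the identifications. ∎

Such a substitution does not increase the weight of a phase certificate. From now on $F$ is good, and $D=\lfloor r/(20k)\rfloor$. We choose positive constants
$$q\gg\theta\gg\kappa\gg\varepsilon,$$
each small enough in terms of $k,\Delta,t,\alpha$ and its predecessors. The letter $K$ denotes constants depending only on $k,\Delta,t,\alpha$.

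### 4.2 A pseudo-solution

Number the clauses containing each variable by distinct elements of $\{1,\dots,t\}$. Variable $i$ receives a *hidden symbol* $z_i$, consisting of a uniform sign $v_i$ and an independent *status*:

- *free*, with probability $\varepsilon$;
- *pinned by $j$*, with probability $\theta$ for each $j\le t$;
- *normal*, otherwise.

Let $\pi$ be this distribution, and let $\mathbb E$ denote expectation under $\pi^n$. The *value* $\bar z_i$ is 0 if $i$ is free, and is $v_i$ otherwise. A function of hidden symbols is *coarse* if, in each coordinate, it does not distinguish between unpinned symbols.

For a clause $C$ and its variable $i$, let $y_i=1$ if the sign $v_i$ falsifies the literal, and $y_i=-1$ otherwise. Put $y_C=\prod_iy_i$ and $\chi_C=-y_C$.

The only $(k-1)$-wise uniform distribution on the satisfying assignments of a clause is a parity constraint (compare [10]), which leaves no room for free variables. The next lemma confines the necessary low-order correlations to coarse functions.

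**Lemma 4.3.** *Each clause $C$ has a real function $g_C$ of its hidden symbols such that:*

1. *$1+g_C\ge0$, with equality if no literal of $C$ has value 1.*
2. *$g_C$ is a sum of at most $2^k$ pieces. Each piece depends on a set of at least two variables, its support, and has mean zero in each of them. One piece, the top piece, has support $V(C)$ and modulus at most 2. The others are coarse and have modulus at most $\theta$.*
3. *If all variables of $C$ are normal, then $|g_C-\chi_C|\le\theta$.*

*Proof.* First take $\varepsilon=0$. Let $u_i$ indicate that $i$ is pinned by the number of $C$, so $\mathbb Eu_i=\theta$. Write $y_{-i}$ and $u_{-i}$ for products over the other variables of $C$, and put $c_i=1+\theta^{-k}(1-u_i)u_{-i}\ge1$. Define
$$g^{\rm low}=-\kappa\sum_i\Big(\theta^{-1}y_iu_i\,(1-\theta^{1-k}u_{-i})+\theta^{-k}y_{-i}u_{-i}\Big),$$
$$g^{\rm top}=-\kappa\sum_iy_{-i}\,(1-u_i/\theta)-y_C\Big(1-\kappa\sum_ic_i\Big).$$

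The function $g^{\rm top}$ has mean zero in each coordinate. The function $g^{\rm low}$ is coarse, and its conditional mean given any single coordinate is zero, because $k\ge3$. So its Efron-Stein components have supports of size at least two. They are coarse, and are at most $\theta$ in modulus when $\kappa$ is small.

If $y_C=-1$, then $1+g^{\rm top}+g^{\rm low}=2+O(\kappa\theta^{-k})$. If $y_C=1$, then $y_{-i}=y_i$ for all $i$, and
$$1+g^{\rm top}+g^{\rm low}=\kappa\sum_ic_i(1-y_i).$$
So this density is zero when all literals are false, and at least $2\kappa$ otherwise.

Now let $\varepsilon>0$. Extend both functions by treating a free variable as a normal one with a false literal. The stated properties of $g^{\rm low}$ persist, since the law of $(u_i,y_iu_i)$ is unchanged. The coordinate means of $g^{\rm top}$ become $O(\varepsilon)$.

For each $i$ in turn, restore mean zero in coordinate $i$ by subtracting a function of the other coordinates at the points where $i$ is normal and its literal is true. These linear operations act on different coordinates, so they commute. They change $g^{\rm top}$ by $O(\varepsilon)$, and only at points with a true literal. Since $\varepsilon\ll\kappa$, the sum $g_C=g^{\rm top}+g^{\rm low}$ has all three properties. ∎

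Write $g_T=\prod_{C\in T}g_C$, and similarly $\chi_T$. Put
$$G=\sum_{|T|\le r}g_T.$$
A function of $z$ is *low* if, for each fixed choice of statuses, it is a polynomial of degree at most $2D$ in the signs. Call $z$ *typical* if at most $D$ of its symbols are not normal.

**Lemma 4.4.** *There is a real linear functional $\tilde{\mathbb E}$ on functions of $z$, extended complex-linearly, that depends only on the values at typical $z$ and satisfies:*

1. *$|\tilde{\mathbb E}f|\le K^n\|f\|_\infty$ and $|\tilde{\mathbb E}f-\mathbb E[Gf]|\le4^{-n}\|f\|_\infty$ for all $f$;*
2. *$\tilde{\mathbb E}|f|^2\ge0$ for low $f$;*
3. *$\tilde{\mathbb E}\big[f\prod_{\ell\in C}(1-\ell(\bar z))\big]=0$ for low $f$ and every clause $C$.*

*Proof.* When all variables of $C$ are normal, write $g_C=(1-\theta)\chi_C+\theta g'_C$. By Lemma 4.3, $|g'_C|\le2$ and $1+g_C'\ge0$, with equality when all literals are false.

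Given the statuses, let $S$ contain all clauses with a non-normal variable, and each other clause independently with probability $\theta$. Put $\hat g_C=g_C$ for clauses of the first kind, $\hat g_C=g'_C$ for the other clauses of $S$, and $\hat g_C=\chi_C$ outside $S$. Then $G$ is the average over $S$ of $G_S=\sum_{|T|\le r}\hat g_T$.

Define $\tilde{\mathbb E}f$ as the expectation of $G_Sf$, restricted to the event that $z$ is typical and $|S|\le D$. The complementary event has probability at most
$$2^n((t+1)\theta)^{D/(2t)}+2^{\Delta n}\theta^{D/2}.$$
Since $|G_S|\le4^{\Delta n}$, item 1 holds for small $\theta$.

For the other items, fix the statuses and $S$, with $|S|\le D$. Let $h=f\prod_{C\in S}\sqrt{1+\hat g_C}$, which has degree at most $(k+2)D\le r/10$ in the signs. By (4.1), for $|T|\le r$ the signed monomial $\chi_T$ has degree at least $0.8|T|$. So the terms of $G_S$ with more than $r/4$ clauses outside $S$ contribute nothing, and
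$$\mathbb E_v[G_S|f|^2]=\sum_{T\cap S=\emptyset,\ |T|\le r/4}\mathbb E_v[\chi_T|h|^2].$$

Relate two monomials $v_A,v_B$ of degree at most $r/10$ if $v_Av_B=\sigma(A,B)\chi_T$ for such a set $T$ and a sign $\sigma(A,B)$. Apply (4.1) to symmetric differences of these sets. It shows that $T$ is unique, that the relation is an equivalence, and that $\sigma(A,B)\sigma(B,A')=\sigma(A,A')$. Choosing a representative $A_0$ in each class, the sum becomes
$$\sum_{\text{classes}}\Big|\sum_{A\sim A_0}\sigma(A,A_0)\hat h(A)\Big|^2\ge0.$$

For item 3, write
$$G_S=(1+\hat g_C)\sum_{C\notin T,\ |T|<r}\hat g_T+\sum_{C\notin T,\ |T|=r}\hat g_T.$$
The product $(1+\hat g_C)\prod_{\ell\in C}(1-\ell(\bar z))$ is identically zero. Every monomial of the last sum has degree at least $0.8(r-D)-kD>2D+k$, so that sum contributes nothing. ∎

Thus $\tilde{\mathbb E}\langle U,U'\rangle$ is a positive semidefinite form on low vector-valued functions. Dividing by its kernel gives a Hilbert space $\mathcal H$.

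We will need to approximate certain functions by low ones. Let $\Gamma$ be an alphabet. Assign to each hidden symbol $z$ a matrix $A(z)$ of fixed shape, with columns indexed by $\Gamma$ and with at most $2k+2$ rows and columns. Call $A$ *steady* if all entries have modulus at most 2, and the matrices of the two normal symbols differ entrywise by at most $3\sqrt q$. For $f:\Gamma^n\to\mathbb C$, put
$$(Af)(z)=(A(z_1)\otimes\dots\otimes A(z_n))f.$$

At each normal coordinate write $A(z_i)=A^0+v_iA^1$, and expand. For typical $z$, let $[Af]$ be the sum of the terms with at most $D$ factors $A^1$. For other $z$, let $[Af]=0$. Then $[Af]$ is low and depends polynomially on $A$.

If $A$ is steady and $|f|\le1$, the discarded terms have total norm at most $K^n(3\sqrt q)^D$. So for small $q$, any two such pairs satisfy
$$\big|\tilde{\mathbb E}\langle Af,A'f'\rangle-\langle[Af],[A'f']\rangle_{\mathcal H}\big|\le2^{-n}.\tag{4.2}$$

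## 5 The Rank Lower Bound

### 5.1 Weak channels

From here on, $\Gamma$ has at most $2k+2$ symbols. Two of them, $\pm1$, are *plain*, and the others are *marks*. The marks include two *pin marks*, one for each sign. A *phase* on $\Gamma^n$ is a function $e^{\mathrm iP}$, where $P$ is a sum of real functions of at most $d$ coordinates each.

A *channel* consists of complex numbers $Q(a|z)$ with $\sum_{a\in\Gamma}Q(a|z)=1$. It sends each pinned symbol to the pin mark of its sign, with weight 1. Put
$$Q\varphi(z)=\sum_{a\in\Gamma^n}\varphi(a)\prod_iQ(a_i|z_i),\qquad\bar Q(a)=\sum_z\pi(z)Q(a|z).$$

- The channel is *weak* if, for unpinned $z$, $Q(\cdot|z)$ is entrywise within $q$ of the uniform distribution on the plain symbols.
- It is *balanced* if $\bar Q$ is real and $\pi(z)|Q(a|z)|\le2\bar Q(a)$ for all $a$ and $z$.

Every nonnegative channel is balanced. Our aim is to bound $\tilde{\mathbb E}\,Q\varphi$ for weak balanced channels. We begin with independent blocks.

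**Lemma 5.1.** *For every $j\ge0$ and $c\in(0,1)$ there is $\zeta_0>0$ with the following property. Let $\nu$ be a product of complex measures on copies of $\{0,1\}^{j+1}$, each of the form $\lambda+\zeta\sigma$. Here $\sigma(y)=(-1)^{|y|}$, $|\zeta|\le\zeta_0$, and $\lambda$ is a probability distribution with mass at least $c$ on each point other than the all-ones point. Then $|\int e^{\mathrm iP}d\nu|\le1$ for every real polynomial $P$ of degree at most $j$.*

*Proof.* For $j=0$, the polynomial is constant and $\nu$ has mass 1. For $j\ge1$, write a point of a block as $(x,y)$ with $x\in\{0,1\}$. The marginal of $y$ is the probability distribution $m(y)=\lambda(0,y)+\lambda(1,y)\ge c$. Cauchy-Schwarz with respect to the product of these marginals gives
$$\Big|\int e^{\mathrm iP}d\nu\Big|^2\le\sum_{x,x'}\sum_ye^{\mathrm i(P(x,y)-P(x',y))}\prod_{\text{blocks}}\nu_{xx'}(y),$$
where, in each block,
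$$\nu_{xx'}(y)=\frac{\nu(x,y)\,\overline{\nu(x',y)}}{m(y)}.$$
For fixed $x$ and $x'$, the exponent has degree at most $j-1$ in $y$.

In one block, $\nu_{xx'}(y)$ is within $\zeta_1=2\zeta_0+\zeta_0^2/c$ of $\lambda(x,y)\lambda(x',y)/m(y)$. Its imaginary part is 0 if $x=x'$, and is $(-1)^x\sigma(y)\operatorname{Im}\zeta$ otherwise. Choose $\zeta'$ with $|\zeta'|\le\zeta_1$ so that $\nu_{xx'}-\zeta'\sigma$ has no error at the all-ones point. This measure is real. It is nonnegative at that point, and for small $\zeta_0$ it is at least $c^2/2$ elsewhere.

The four measures $\nu_{xx'}$ therefore have masses at least $c^2/2$, and these masses sum to 1. After normalization, each has the required form for $j-1$ and $c^2/2$, provided $\zeta_0$ is small. The induction hypothesis now applies. ∎

Call a measure on a box $\{1,a_1\}\times\dots\times\{1,a_k\}\subset\Gamma^k$ *elementary* if it has the form in Lemma 5.1, with $j=d$ and $c=2^{-k}$. Call a measure *tame* if it is a convex combination of products of point masses and elementary measures. Tame measures are closed under products. By Lemma 5.1, they integrate every phase to a number of modulus at most 1.

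**Lemma 5.2.** *For every weak balanced channel $Q$ and every phase $\varphi$, we have $|\tilde{\mathbb E}\,Q\varphi|\le e^{o(n)}$. Moreover, $\tilde{\mathbb E}1\ge e^{-o(n)}$.*

*Proof.* Since $|Q\varphi|\le2^n$, Lemma 4.4 lets us work with $\mathbb E[G\,Q\varphi]$ instead. Put $R_z=\pi(z)(Q(\cdot|z)-\bar Q)$. Using $\theta\le q$, we have
$$\sum_aR_z(a)=0,\qquad|R_z(a)|\le\min\{Kq,\,3\bar Q(a)\}.\tag{5.1}$$

*Step 1: expansion into connected sets.* A *polymer* is a nonempty connected set $T$ of at most $r$ clauses. Its measure on $\Gamma^{V(T)}$ is
$$\nu_T=\mathbb E\Big[g_T\bigotimes_{i\in V(T)}Q(\cdot|z_i)\Big].$$
Expand $g_T$ into *terms* by choosing one piece for each clause. A *leaf* of a term is a variable in exactly one support. The term has mean zero in each leaf, so $Q(\cdot|z_i)$ may be replaced there by $Q(\cdot|z_i)-\bar Q$.

Suppose that a term has $c=|T|$ pieces, of which $c_0$ are not top pieces, and has $j$ leaves. By (4.1),
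$$j\ge0.8c-kc_0.\tag{5.2}$$
Its measure has total variation at most $K^c\theta^{c_0}q^j$. Summing over terms,
$$\|\nu_T\|_1\le(Kq^{0.8/k})^{|T|}.\tag{5.3}$$

A *packing* is a family $I$ of polymers on disjoint sets of variables. Give it the measure $\bigotimes_{T\in I}\nu_T$, with $\bar Q$ on the remaining coordinates. Then $\mathbb E[G\,Q\varphi]$ is the integral of $\varphi$ against the sum over packings with at most $r$ clauses in total. By (5.3), the other packings contribute at most $2^{\Delta n}(Kq^{0.8/k})^r\le2^{-n}$. We may therefore sum over all packings.

*Step 2: a random packing.* Degrees are bounded, so for some $p\ge1/K$ we have $\sum_{T:\,i\in V(T)}(2^kp)^{|T|}\le1$ for every variable $i$. Put $p_I=\prod_{T\in I}p^{|T|}$, and let $Z(U)=\sum_I(-1)^{|I|}p_I$, summed over packings inside a set $U$ of variables. For $i\in U$,
$$Z(U)=Z(U\setminus\{i\})-\sum_{T:\ i\in V(T)\subseteq U}p^{|T|}Z(U\setminus V(T)).$$
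Induction on $|U|$ gives $Z(U)\ge Z(U\setminus\{i\})/2>0$.

Choose a packing $I$ with probability $p_I\,Z([n]\setminus V(I))$. By inclusion-exclusion, this is a probability distribution, and it contains a given packing $I_0$ with probability $p_{I_0}$. Hence the sum over all packings is the expectation of $\bigotimes_{T\in I}\mu_T$, with $\bar Q$ elsewhere, where
$$\mu_T=\bar Q^{\otimes V(T)}+p^{-|T|}\nu_T.$$

If $T$ contains a cycle, then $|T|\ge L$. So (5.3) gives $\|\mu_T\|_1\le1+2^{-L}$, and the mass of $\mu_T$ is real and at least $1-2^{-L}$. A packing has at most $n$ polymers, and $(1\pm2^{-L})^n=e^{o(n)}$. Both assertions therefore follow once we show that $\mu_T$ is tame for acyclic $T$.

*Step 3: acyclic polymers.* The measure $\mu_T$ is an average, over terms, of $\bar Q^{\otimes V(T)}$ plus at most $K^c$ times the measure of the term.

Suppose first that the term has no top piece. It is then coarse. Its measure is real, because $\sum_{z\text{ unpinned}}\pi(z)Q(\cdot|z)$ is real. The measure has mass zero, since the term has a leaf, and it is pointwise at most $(K\theta)^c\,\bar Q^{\otimes V(T)}$ in modulus. For small $\theta$, we obtain a probability distribution, which is tame.

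Otherwise the term has at least $k$ leaves. Indeed, the supports form a forest and have size at least two, so each variable of a top piece leads to a different leaf. Choose $s=\lfloor j/k\rfloor\ge1$ disjoint groups of $k$ leaves. By (5.2), $c\le3k(s+c_0)$.

Write the expectation over hidden symbols as a uniform average, at the cost of a factor $K^c$. Then condition on the output symbols outside the groups, drawn from $\bar Q$. Since $Q$ is balanced, we obtain a convex combination of point masses times measures
$$\bar Q^{\otimes ks}+\lambda\bigotimes_{i\text{ in a group}}R_{z_i},\qquad|\lambda|\le K^c\theta^{c_0}.$$
For small $\theta$, we can write $\lambda=\lambda_0^s$ with $|\lambda_0|\le K$. The displayed measure is the average of
$$\bigotimes_{\text{groups}}\Big(\bar Q^{\otimes k}\pm\lambda_0\bigotimes_iR_{z_i}\Big)$$
over all choices of signs with product 1. It remains to treat one group.

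By (5.1),
$$\bigotimes_{i=1}^kR_{z_i}=\sum_{a\in(\Gamma\setminus\{1\})^k}R_a\bigotimes_{i=1}^k(\delta_{a_i}-\delta_1),\qquad R_a=\prod_iR_{z_i}(a_i).$$
Every vertex of $\prod_i\{1,a_i\}$ other than $a$ has a coordinate equal to 1, and $\bar Q(1)\ge1/3$. So (5.1) shows that its $\bar Q^{\otimes k}$-mass is at least $|R_a|/(Kq)$.

For each $a$, take mass $|R_a|/(Kq|\Gamma|^k)$ from each of these vertices, and combine it with the summand indexed by $a$. The result is a nonnegative multiple of a measure $\lambda+\zeta\sigma$ with $\lambda$ uniform off the corner and $|\zeta|\le Kq$. This is elementary for small $q$. The unused part of $\bar Q^{\otimes k}$ is nonnegative, and the total mass is 1. So the measure of the group is tame. ∎

### 5.2 Removing the noise

The channels below depend on an unpinned symbol only through its value, so we write $z\in\{-1,0,1\}$ for such a symbol.

A *marking of rate $\omega$* gives nonnegative weights $s(a|z)$ to the marks $a$. Their total $s(z)$ must be at most $\omega$, and must satisfy $s(1)=s(-1)$. Put $b(z)=1-s(z)$ and define
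$$Q_\tau(a|z)=s(a|z)\ \text{ for marks }a,\qquad Q_\tau(x|z)=b(z)\,\frac{1+\tau xz}{2}\ \text{ for plain }x.$$

A phase $e^{\mathrm iP}$ has *plain degree* at most $m$ if, whenever the marked positions and their marks are fixed, $P$ has degree at most $m$ in the plain symbols. Every phase has plain degree at most $d$.

**Proposition 5.3.** *Let $0\le m\le d$. Consider all alphabets of size at most $4+2(d-m)$, all markings of rate $10^{-m}q$, and all phases $\varphi$ of plain degree at most $m$. The functions $\tau\mapsto\tilde{\mathbb E}\,Q_\tau\varphi$ form a continuable family.*

*Proof.* We use induction on $m$. For $m=0$ the function is constant, and Lemma 5.2 applies to $Q_0$. Let $m\ge1$ and $\omega=10^{-m}q$.

*Step 1: doubling.* Form $\Gamma'$ by adding a new mark $x^*$ for each $x=\pm1$. Associate with each $a\in\Gamma'$ a pair $(a^0,a^1)\in\Gamma^2$. The pair is $(x,-x)$ for $a=x^*$, and $(a,a)$ otherwise. Define
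$$\psi(a)=\varphi(a^0)\,\overline{\varphi(a^1)}.$$
This is a phase on $(\Gamma')^n$. Its plain degree is at most $m-1$, because the monomials of $P$ that avoid the new marks cancel.

Let $\pi_N$ be the probability of the normal status, and put
$$h=\frac{\varepsilon\omega}{100},\qquad\lambda=\frac{\pi_Nb(1)}{\varepsilon b(0)}\le\frac2\varepsilon.$$
For $\xi\in\mathbb C^3$, let $u=\xi_1+\xi_2$ and $w=\omega+\xi_3-\lambda u$. If all $|\xi_j|\le2h$, then $|w-\omega|\le\omega/10$.

Define a channel $Q'$ on $\Gamma'$ that agrees with $Q_\tau$ on the old marks and is otherwise given by the following table.

| | new mark $x^*$ | plain $x$ |
|---|---|---|
| $z=\pm1$ | $b(1)\xi_1$ if $x=z$, and $b(1)\xi_2$ if $x=-z$ | $b(1)(1-u)(1+\tau xz)/2$ |
| $z=0$ | $b(0)w/2$ | $b(0)(1-w)/2$ |

Let $\Phi(\xi,\tau)=\tilde{\mathbb E}\,Q'\psi$. This is a polynomial, bounded by $e^{O(n)}$ on the required polydisc. We check the hypotheses of the Cross Lemma with $\rho=\omega$.

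*Step 2: real $\xi$.* For $\xi\in[0,h]^3$, the channel $Q'$ comes from a marking of rate $3\omega$. Hypothesis (a) is therefore the induction hypothesis.

*Step 3: complex $\xi_1$ or $\xi_2$.* For $\tau\in[0,\omega]$ and $|\xi_j|\le2h$, the channel $Q'$ is weak. The choice of $\lambda$ gives
$$\bar Q'(x^*)=\varepsilon b(0)(\omega+\xi_3)/2,$$
independently of $\xi_1$ and $\xi_2$. Suppose $\xi_3\in[0,h]$. Then $\bar Q'$ is real on all marks. It takes equal values on the two plain symbols, so it is real there too. The bounds on $h$ and $w$ show that $Q'$ is balanced. Lemma 5.2 gives $|\Phi|\le e^{o(n)}$.

*Step 4: complex $\xi_3$.* Now let $\xi_1,\xi_2\in[0,h]$ and $\tau\in[0,\omega]$. Only the weights for free $z$ can be complex. We define matrices $A(z)$ and $A'(z)$ with rows indexed by $\Gamma'$. Write $\mathbf e_a$ for the unit row vectors indexed by $\Gamma$.

If $z$ is not free, or if $a$ is an old mark, the rows indexed by $a$ are
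$$\sqrt{Q'(a|z)}\,\mathbf e_{a^0}\qquad\text{and}\qquad\sqrt{Q'(a|z)}\,\mathbf e_{a^1}.$$
For free $z$, the rows $x^*$ are zero, and the plain rows $x$ are
$$\sqrt{b(0)/2}\;\mathbf e_x\qquad\text{and}\qquad\sqrt{b(0)/2}\,\big((1-\bar w)\mathbf e_x+\bar w\,\mathbf e_{-x}\big).$$

Both families are steady. We have $\langle A\varphi,A'\varphi\rangle=Q'\psi$ and $\|A\varphi\|^2=1$. Also $\|A'\varphi\|^2=Q''\psi$, where $Q''$ is the following nonnegative weak channel.

- For non-free $z$, it draws $a$ from $Q'$ and outputs $a^1$.
- For free $z$, it keeps the weights of the old marks, gives $x^*$ weight $b(0)(\operatorname{Re}w-|w|^2)\ge0$, and gives $x$ weight $b(0)(|1-w|^2+|w|^2)/2$.

By (4.2), Cauchy-Schwarz in $\mathcal H$, and Lemma 5.2, we get $|\Phi|\le e^{o(n)}$.

This completes the verification of (b). The Cross Lemma supplies $\tilde\Phi$ and a constant $\eta$.

*Step 5: a Gram representation.* Let $\gamma>0$ be a small constant. The function $c(\tau)=\sqrt{1+\gamma-\tau^2}$ is holomorphic near $[0,1]$. Let $A_\tau(z)$ have a row $\sqrt{Q_0(a|z)}\,\mathbf e_a$ for each mark $a\in\Gamma$, and two further rows
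$$\sqrt{b(z)}\sum_{x=\pm1}\frac{1+\tau xz}2\,\mathbf e_x,\qquad\sqrt{b(z)}\;c_z\sum_{x=\pm1}\frac x2\,\mathbf e_x.$$
Here $c_{\pm1}=c(\tau)$ and $c_0=\sqrt{1-2\omega}$. For pinned symbols these two rows are zero. For small $|\tau|$, the family $A_\tau$ is steady. Put $V(\tau)=[A_\tau\varphi]\in\mathcal H$.

For normal $z$ and plain $x,x'$, the $(x,x')$ entry of $A_\tau(z)^{\mathsf T}A_{\tau'}(z)$ is
$$\frac{b(1)}4\Big((1+\tau xz)(1+\tau'x'z)+c(\tau)c(\tau')xx'\Big).$$
For free $z$, it is $b(0)(1+(1-2\omega)xx')/4$. Comparing with the table, and using (4.2), we find that $\langle V(\tau),V(\bar\tau')\rangle_{\mathcal H}$ is within $2^{-n}$ of $\Phi(\xi,\tau'')$, where
$$u=\frac{1-\tau\tau'-c(\tau)c(\tau')}2,\qquad\xi_{1,2}=\frac u2\pm\frac{\tau-\tau'}4,\qquad\xi_3=\lambda u,\qquad\tau''=\frac{\tau+\tau'}{2-2u}.$$

On the diagonal $\tau=\tau'\in[0,1]$, we have $u=-\gamma/2$ and $\tau''=\tau/(1+\gamma/2)\in[0,1]$. Take $\gamma=\varepsilon\eta/2$, so that all $|\xi_j|\le\eta/2$ there. Then $H(\tau,\tau')=\tilde\Phi(\xi,\tau'')$ is holomorphic and bounded by $e^{o(n)}$ on a fixed neighbourhood of the diagonal segment. Near $(0,0)$, it is exponentially close to $\langle V(\tau),V(\bar\tau')\rangle_{\mathcal H}$. By the Gram Lemma, $V$ is continuable.

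Finally, $Q_\tau\varphi=\langle A_\tau\varphi,A_01\rangle$ and $\|A_01\|^2=1$. By (4.2), $\tilde{\mathbb E}\,Q_\tau\varphi$ is within $2^{-n}$ of $\langle V(\tau),[A_01]\rangle_{\mathcal H}$ near $\tau=0$. The vector $[A_01]$ has norm at most $e^{o(n)}$. Pairing it with the companion of $V$ gives the required companion. ∎

**Theorem 5.4.** *Every phase certificate of degree $k-1$ for a good $k$-CNF has weight $e^{\Omega(n)}$.*

*Proof.* Let $1=\sum_jc_jf_{C_j}\varphi_j$ have weight $N\ge1$. By substituting the falsifying values, we may assume that $\varphi_j$ does not depend on the variables of $C_j$.

Use the four-symbol alphabet and the zero marking. Regard the certificate as an identity on $\Gamma^n$ by reading each symbol as its sign. For a literal $\ell$, define a function of its symbol by
$$\rho_\ell(a,\tau)=\begin{cases}\tau-\ell(a)&\text{if $a$ is plain},\\ \tau(1-\ell(a))&\text{if $a$ is a pin mark}.\end{cases}$$
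Then $Q_\tau\rho_\ell=\tau(1-\ell(\bar z))$. Put $p_j(a,\tau)=2^{-k}\prod_{\ell\in C_j}\rho_\ell$. We have $p_j(\cdot,1)=f_{C_j}$, and
$$Q_\tau[p_j(\cdot,\tau)\varphi_j]=(\tau/2)^k\prod_{\ell\in C_j}(1-\ell(\bar z))\cdot Q_\tau\varphi_j.$$

The function $Q_\tau\varphi_j$ is the multilinear extension of $\varphi_j$, evaluated at $\bar z$ with the unpinned coordinates multiplied by $\tau$. At typical $z$, deleting the monomials with more than $D$ unpinned variables leaves a low function. For $|\tau|\le1$, it changes the value by at most $2^n|\tau|^D$. So Lemma 4.4 gives, on a small fixed disc around 0,
$$\big|\tilde{\mathbb E}\,Q_\tau[p_j(\cdot,\tau)\varphi_j]\big|\le K^n|\tau|^D\le2^{-n}.$$

Next, write $p_j(\cdot,1)-p_j(\cdot,\tau)=(1-\tau)\sum_{l<k}\tau^lp_{j,l}$. Each $p_{j,l}$ is a bounded function of $k$ symbols. Expanding it in characters of $\mathbb Z_4^k$ shows that $p_{j,l}\varphi_j$ is a linear combination of phases, of weight $O(1)$. Applying $\tilde{\mathbb E}\,Q_\tau$ to the certificate gives
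$$\tilde{\mathbb E}1=(1-\tau)\sum_{j,l}c_j\tau^l\,\tilde{\mathbb E}\,Q_\tau[p_{j,l}\varphi_j]+O(N2^{-n})$$
near 0.

By Proposition 5.3 with $m=d$, we may replace the functions in this sum by their companions. Call the resulting sum $\tilde R$. The function
$$\Psi(\tau)=\tilde{\mathbb E}1-(1-\tau)\tilde R(\tau)$$
is holomorphic on some fixed $\Omega_\eta$. It is bounded there by $Ne^{o(n)}$, and near 0 by $Ne^{-\Omega(n)}$. Fact 2.2 gives $|\Psi(1)|\le Ne^{-\Omega(n)}$. But $\Psi(1)=\tilde{\mathbb E}1\ge e^{-o(n)}$ by Lemma 5.2. Hence $N\ge e^{\Omega(n)}$. ∎

Combining Theorem 5.4 with Lemmas 3.2 and 4.2 gives our main result.

**Corollary 5.5.** *Fix $k\ge3$ and $\Delta>0$, and let $F$ be a random $k$-CNF with $n$ variables and $\Delta n$ clauses. With high probability, every Th(k−1) refutation of $F$ has rank $\Omega(n/\log n)$, and every tree-like one has $2^{\Omega(n/\log n)}$ lines. For refutations with coefficients of at most $B$ bits, both bounds also hold with $\log(B+\log n)$ in place of $\log n$.*

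In particular, quasi-polynomial coefficients force rank $\Omega(n/\log\log n)$.

## 6 Integrality Gaps from Rank Lower Bounds

The standard MAX-SAT relaxation of $F$ has an extra variable $y_C$ for each clause. It maximizes $\sum_Cy_C$ over the unit cube, subject to the inequalities for the clauses $C\vee\neg y_C$.

**Theorem 6.1.** *Fix $k\ge3$ and $\delta>0$. For every large enough constant $\Delta$ there is $c>0$ such that the following holds with high probability for a random $k$-CNF with $\Delta n$ clauses. After adding all linear inequalities that have Th(k−1) derivations of rank at most $cn/\log n$, the relaxation has integrality gap at least $2^k/(2^k-1)-\delta$.*

*Proof.* Let $\delta'>0$. For large $\Delta$, a Chernoff bound and a union bound show that, with high probability, no assignment satisfies more than $(1-2^{-k}+\delta')\Delta n$ clauses. So it suffices to show that the strengthened relaxation has a point with all $y_C=1$.

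Suppose not, and set all $y_C=1$. By Helly's theorem, some $n+1$ of the derived inequalities have no common solution in $[0,1]^n$. Hence a nonnegative integer combination of them is false throughout $[0,1]^n$. Adding them along a balanced tree gives a Th(k−1) refutation of $F$ of rank $cn/\log n+O(\log n)$. For small $c$, this contradicts Corollary 5.5. ∎

## 7 Separating Th(k−1) and Th(k) Ranks

The following observations show that the degree in Corollary 5.5 is optimal, and explain why mod-2 equations and number-on-forehead lower bounds cannot be used to prove it. The first is noted in [22]. The second adapts the Stabbing Planes refutations of [5, 11].

**Proposition 7.1.** *Fix $k\ge3$.*

1. *Every unsatisfiable $k$-CNF with $O(n)$ clauses has a tree-like Th(k) refutation with $O(n)$ lines and rank $O(\log n)$.*
2. *Every unsatisfiable system of $O(n)$ mod-2 equations of width at most $k$, written as clauses, has Th(2)-rank $O(\log^2n)$.*
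3. *For a random $k$-CNF of constant density $\Delta\ge2\cdot4^k$, the following holds with high probability. Under every partition of the variables among two or more number-on-forehead players, a falsified clause can be found with $O(\log n)$ bits.*

*Proof.* (1) Add the degree-$k$ inequalities $f_C\le0$ along a balanced tree. Their sum has no Boolean solution.

(2) For a set $U$ of equations, let $L_U$ be the integer sum of their left and right sides. We derive $(L_U-a)^2\ge1$ for every odd $a$, by induction on $|U|$.

For one equation, branch on its variables. This takes constant rank, because the negation of a conjunction of linear equalities says that a sum of squares is at least 1.

Otherwise split $U$ into halves $U_1$ and $U_2$. For large $N$, the line
$$N(L_U-a)^2+(L_{U_1}-b)(L_{U_1}-c)\ge1$$
excludes exactly the points with $L_U=a$ and $b\le L_{U_1}\le c$. If $b=c$, it follows from a line for $U_1$ or $U_2$, since one of $b$ and $a-b$ is odd. Merging intervals costs rank $O(\log n)$ for each halving.

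Finally, take equations $U$ that sum to $0=1$ mod 2. Then $L_U$ is odd on every assignment, and one more merging of intervals gives a contradiction.

(3) Some player sees at least half of the variables. A fixed assignment to $\lceil n/2\rceil$ variables falsifies a random clause with probability at least $(1-o(1))4^{-k}$. There are at most $3^n$ such partial assignments. By a union bound, with high probability each of them falsifies a clause, which that player announces. ∎

## 8 Open Questions

The loss of a logarithmic factor occurs only in Lemma 3.2. Can it be removed, to give rank $\Omega(n)$ in Th(k−1) with unrestricted coefficients? Our length bound applies only to tree-like proofs. Do random $k$-CNFs require exponentially long dag-like Th(k−1) refutations? Finally, our constants deteriorate rapidly with $\Delta$. How large is the rank when the density grows polynomially with $n$?
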